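\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ba}{\bm{a}}
\newcommand{\sB}{\mathsf{b}}
\newcommand{\sG}{\mathsf{g}}
\newcommand{\sT}{\mathsf{t}}

\title{Robust Nash Equilibria Cost the Joint Action Space:\\ Minimax Sample Complexity of Tabular Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-player zero-sum Markov game with $A$ and $B$ actions, a Nash equilibrium can be learned from a number of samples proportional to $A+B$. We show that this fails once the players are robust to errors in the transition kernel. Consider $S$ states, horizon $H$, total variation radius $\sigma\le 1/10$, and a generative model that may be queried adaptively. We prove that the minimax sample complexity of an $\varepsilon$-robust Nash equilibrium is $\widetilde\Theta(SAB\,H^3\min\{H,1/\sigma\}/\varepsilon^2)$ whenever $\varepsilon\lesssim\min\{H,\sigma H^2\}$. The sum $A+B$ is attainable only for $\sigma\lesssim\varepsilon/H^2$, where robustness can be ignored. For $m$-player general-sum Markov games, standard or robust, we obtain the minimax rate with $\prod_iA_i$ in place of $AB$, provided that two players have at least polylogarithmically many actions. The proofs rest on a simple imitation game. It also gives the optimal $\Omega(AB)$ randomized payoff-query bound for bimatrix games at constant accuracy.
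\end{abstract}

\section{Introduction}
Multi-agent reinforcement learning (MARL) trains policies in one environment and often deploys them in a slightly different one. Robust Markov games model this mismatch by letting each player evaluate a policy under the worst transition kernel near the nominal one \cite{kardes,blanchet,shi}. The basic case is the robust two-player zero-sum Markov game (RTZMG). The basic goal is a robust Nash equilibrium (NE), a pair of policies from which neither player can improve its own worst-case return.

\emph{The main unresolved issue is whether the cost of learning is governed by the individual action spaces or by their product.} Without uncertainty, zero-sum games can be solved from $\widetilde O(S(A+B)H^4/\varepsilon^2)$ adaptive samples \cite{lcwc}, so most action pairs need never be examined.

Let $D=\min\{H,1/\sigma\}$. For robust NE, Shi et al.\ \cite{shi} proved an upper bound of order $SABH^3D/\varepsilon^2$ and a lower bound of order $S(A+B)H^3D/\varepsilon^2$. Li et al.\ \cite{source}, whose work is our starting point, obtained offline bounds proportional to $A+B$, and to $\sum_iA_i$ for many players. These bounds carry a concentrability coefficient, which is small when the data already cover the deviations from an equilibrium. They leave open whether a learner can achieve such scaling without being handed such data. We therefore ask:
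\begin{quote}\centering
\emph{Can any way of collecting data yield a robust Nash equilibrium at a cost smaller than the size of the joint action space?}
\end{quote}

\subsection{Contribution}
We answer in the negative and determine the minimax rate in all parameters. Table~\ref{tab} summarizes the two-player results.

\textbf{(i) Minimax sample complexity of RTZMGs}: Every adaptive algorithm needs $\Omega(SABH^3D/\varepsilon^2)$ samples when $\varepsilon\lesssim\min\{H,\sigma H^2\}$. This raises the known lower bound by a factor $\min\{A,B\}$. Uniform sampling attains the bound up to a logarithm.

\textbf{(ii) A threshold in the uncertainty level}: The dependence on the actions changes from $A+B$ to $AB$ as $\sigma$ crosses a constant-factor window around $\varepsilon/H^2$.

\textbf{(iii) Optimal bounds for bimatrix games}: An NE of constant accuracy requires $\Omega(AB)$ exact payoff queries, even for randomized algorithms. With noisy payoffs, an $\varepsilon$-NE requires $\Omega(AB/\varepsilon^2)$ samples.

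\textbf{(iv) Extension to multi-agent RL}: For $m$-player general-sum Markov games the rate is $\widetilde\Theta(SH^3D\prod_iA_i/\varepsilon^2)$, provided that the second largest action space is at least polylogarithmic in $\prod_iA_i$. This includes standard Markov games, where $\sigma=0$.

\begin{table}[t]
\centering
\caption{Generative-model samples for an $\varepsilon$-robust NE of an RTZMG, with $D=\min\{H,1/\sigma\}$. Logarithmic factors are omitted.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Sample complexity & Range\\\midrule
Upper bound \cite{shi} & $SABH^3D/\varepsilon^2$ & $\varepsilon\le\sqrt D$\\
Lower bound \cite{shi} & $S(A+B)H^3D/\varepsilon^2$ & small $\varepsilon$\\\midrule
Upper bound (Theorem~\ref{thm:upper}(a)) & $SABH^3D/\varepsilon^2$ & $\varepsilon\le H$\\
Upper bound (Theorem~\ref{thm:upper}(b), via \cite{lcwc}) & $S(A+B)H^4/\varepsilon^2$ & $2\sigma H^2\le\varepsilon\le H$\\
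\textbf{Lower bound (Theorem~\ref{thm:lower})} & $SABH^3D/\varepsilon^2$ & $\varepsilon\lesssim\min\{H,\sigma H^2\}$, $\sigma\le1/10$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{Finite-sample studies of standard Markov games.}
Zero-sum NE and general-sum coarse correlated equilibria (CCE) can be learned without the joint action space \cite{vlearning,song,lcwc}. Upper bounds for general-sum NE contain $\prod_iA_i/\varepsilon^2$ \cite{liu}. The lower bound $2^{\Omega(m)}$ in \cite{song}, derived from \cite{rubinstein}, neither identifies this product nor grows with $H$ and $1/\varepsilon$.

\paragraph{Robustness in MARL.}
Robust CCE can be learned without the joint action space under policy-dependent uncertainty sets \cite{shigai}, under contamination sets \cite{jiao}, and under the sets considered here \cite{wang}. For contamination sets the robust Bellman operator is affine in the nominal kernel, and \cite{jiao} also obtains $A+B$ for zero-sum NE. McMahan et al.\ \cite{mcmahan} showed that reward uncertainty lets a zero-sum game encode a general-sum one, and deduced computational hardness. We use a statistical version of that idea, with uncertainty in the transitions only. The lower bound in \cite{farhat} involves $\prod_iA_i$, but it concerns online regret and does not apply to a learner with a simulator.

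\paragraph{Query complexity of equilibria.}
For $N\times N$ games, Fearnley and Savani \cite{fs} proved an $\Omega(N^2)$ bound for deterministic algorithms, and for randomized algorithms at accuracy $1/(6N)$. G\"o\"os and Rubinstein \cite{gr} proved $N^{2-o(1)}$ at constant accuracy, even for communication. For binary actions, bounds exponential in the number of players were developed in \cite{babichenko,rubinstein}. Like \cite{babichenko,rubinstein,gr}, we reduce from finding the end of a hidden path. We borrow imitation games from \cite{mt}, and the arrangement of forward, backward and default directions from \cite{hpv}. Our game needs neither a continuous Brouwer function nor an error-correcting code, so for two players it loses only a constant factor.

\section{Problem Formulation}
An RTZMG has $S$ states, horizon $H$, and action spaces of sizes $A$ for the max-player and $B$ for the min-player. The rewards $r_h(s,a,b)\in[0,1]$ are known. The nominal kernel $P^0$ is unknown.

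\paragraph{Uncertainty set with $(s,a,b)$-rectangularity.}
Let $\mathcal U^\sigma(p)=\{p':\frac12\|p'-p\|_1\le\sigma\}$ be the total variation (TV) ball of distributions around $p$. Both players use the set $\mathcal U^\sigma(P^0)=\bigotimes_{h,s,a,b}\mathcal U^\sigma(P^0_{h,s,a,b})$. We put $D=H$ when $\sigma=0$.

\paragraph{Sampling mechanism.}
A query $(h,s,a,b)$ returns an independent sample from $P^0_{h,s,a,b}$. The learner may randomize and may choose each query using all earlier answers.

\paragraph{Robust value functions.}
For Markov policies $\mu,\nu$, let $V_h^{\mu,\nu,P}(s)$ be the expected reward from step $h$ onward under the kernel $P$. The max-player and the min-player respectively evaluate
\[
V_h^{\mu,\nu,+}(s)=\inf_{P\in\mathcal U^\sigma(P^0)}V_h^{\mu,\nu,P}(s),\qquad
V_h^{\mu,\nu,-}(s)=\sup_{P\in\mathcal U^\sigma(P^0)}V_h^{\mu,\nu,P}(s).
\]
In an $m$-player general-sum game, player $i$ has $A_i$ actions and known rewards $r_{i,h}(s,\ba)\in[0,1]$, where $\ba$ is the joint action. It maximizes $V^\pi_{i,h}=\inf_{P\in\mathcal U^\sigma(P^0)}V_{i,h}^{\pi,P}$. An RTZMG is the case $m=2$, $r_1=r$, $r_2=1-r$.

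\paragraph{Robust Bellman equations.}
Write $\mathsf R_p(V)=\min_{p'\in\mathcal U^\sigma(p)}p'V$. By rectangularity \cite{iyengar},
\[
V^\pi_{i,h}(s)=\E_{\ba\sim\pi_h(s)}\big[r_{i,h}(s,\ba)+\mathsf R_{P^0_{h,s,\ba}}(V^\pi_{i,h+1})\big],\qquad V^\pi_{i,H+1}=0.
\]

\paragraph{Robust Nash equilibrium.}
Following \cite{shi}, a product Markov policy $\pi$ is an \emph{$\varepsilon$-robust NE} if
\begin{equation}\label{eq:gap}
\mathrm{Gap}(\pi)=\max_{i,s}\ \max_{\pi_i'}\big\{V_{i,1}^{\pi_i',\pi_{-i}}(s)-V_{i,1}^\pi(s)\big\}\le\varepsilon .
\end{equation}
Li et al.\ \cite{source} use this criterion, averaged over an initial distribution, for general-sum games. Our lower bounds hold for that version too. Their formal two-player criterion is different. It compares each policy with the value of a separate zero-sum game, and does not require the two policies to be best responses to each other.

\paragraph{Our goal.}
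We want to determine $T^\star$, the smallest $T$ for which some algorithm making at most $T$ queries returns an $\varepsilon$-robust NE with probability at least $3/4$ in every RTZMG with the given parameters. We define $T^\star_m$ in the same way for $m$-player general-sum games.

\section{Algorithm and Instance Design}
\subsection{Robust Nash Value Iteration}\label{sec:alg}
The upper bound uses the algorithm of \cite{shi}. Draw $N$ samples at every $(h,s,\ba)$ and form the empirical kernel $\widehat P^0$. Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$ and each $s$, compute
\[
\widehat Q_{i,h}(s,\ba)=r_{i,h}(s,\ba)+\mathsf R_{\widehat P^0_{h,s,\ba}}(\widehat V_{i,h+1}).
\]
Let $\widehat\pi_h(s)$ be an NE of the game with these payoffs, and let $\widehat V_{i,h}(s)$ be its value to player $i$. Return $\widehat\pi$.

\subsection{An Imitation Game on a Hidden Track}\label{sec:track}
A \emph{track} is a directed graph consisting of one path, from a root $o$ to a sink $z^\star$, and any number of disjoint cycles. Every component has at least $100$ nodes. Put $d(z,z')=j$ if $z'$ lies $j$ steps ahead of $z$ with $|j|\le21$, where negative $j$ means behind. Otherwise put $d(z,z')=\infty$.

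A \emph{move} is either a pair $(z,\xi)$ with $\xi=\pm1$, or the \emph{reset} $\bot=(o,0)$. It points to the position $\xi$ steps ahead of its node. Define
\begin{gather*}
\loss(z;z',\xi')=\min\{(d(z,z')+\xi')^2,\,400\},\\
\psi_{+1}(L)=12-2L,\qquad\psi_{-1}(L)=7-L,\qquad\psi_0(L)=0.
\end{gather*}
Against a distribution $\nu$ over moves, let $L(z)=\E_{(z',\xi')\sim\nu}\loss(z;z',\xi')$. The \emph{score} of the move $(z,\xi)$ is $\psi_\xi(L(z))$.

One player will maximize the score and the other will imitate. The best move points forward when $\nu$ is concentrated, points backward when $\nu$ is somewhat dispersed, and resets otherwise. The backward regime keeps the forward moves and the reset from balancing each other. The next lemma is proved in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
Let $\eta\le0.01$, and let $\nu$ be a distribution over moves other than the point mass at $\bot$. Let $\mathcal Z$ be the set of nodes of the non-reset moves in its support. Suppose that no move in the support is outscored by more than $\eta$ by $\bot$, or by a move $(z,\pm1)$ with $z$ in or adjacent to $\mathcal Z$. Then $\nu$ is the point mass at $(z^\star,+1)$.
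\end{lemma}

\paragraph{From general-sum payoffs to an RTZMG.}
The imitation game is not zero-sum. To embed it, we encode the imitator's payoff in the probability of reaching the state that is best for the max-player, and keep this probability below $\sigma$. The max-player's worst-case kernel erases it, while the min-player's does not. This produces a non-zero-sum payoff of order up to $\sigma D$ per step. Comparing it with the per-step accuracy $\varepsilon/H$ gives the threshold.

\section{Performance Guarantees}
We begin with the upper bounds, proved in Appendix~\ref{app:upper}.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\sigma\in[0,1]$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$.

\textup{(a)} Put $\iota=\log(2mHS^2\prod_iA_i/\delta)$. If $N\ge200\iota H^2D/\varepsilon^2$, the algorithm of Section~\ref{sec:alg} satisfies $\mathrm{Gap}(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$. Hence
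\[
T^\star=\widetilde O\big(SABH^3D/\varepsilon^2\big),\qquad T^\star_m=\widetilde O\big(SH^3D\textstyle\prod_iA_i/\varepsilon^2\big).
\]

\textup{(b)} If $\varepsilon\ge2\sigma H^2$, then $T^\star=\widetilde O(S(A+B)H^4/\varepsilon^2)$.
\end{theorem}

Part (a) extends the accuracy range of \cite{shi}, and part (b) follows from \cite{lcwc}. Our main result is the matching lower bound, proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for RTZMGs]\label{thm:lower}
There is a universal constant $C_1$ such that the following holds. Let $S\ge4$, $H\ge2$, $\min\{A,B\}\ge C_1$, $0<\sigma\le1/10$ and $0<\varepsilon\le\min\{H,\sigma H^2\}/C_1$. Then
\[
T^\star\ \ge\ \frac{SAB\,H^3\min\{H,1/\sigma\}}{C_1\,\varepsilon^2}.
\]
\end{theorem}

The two theorems have the following consequences.

(i) \textbf{Uniform sampling is minimax optimal.} In the range of Theorem~\ref{thm:lower}, adaptivity saves at most a logarithmic factor. For standard zero-sum games it saves a factor of about $\min\{A,B\}$.

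(ii) \textbf{The threshold is $\sigma\asymp\varepsilon/H^2$.} Fix $\varepsilon\le H/C_1$. For $\sigma\le\varepsilon/(2H^2)$ it suffices to solve the nominal game, at a cost proportional to $A+B$. For $C_1\varepsilon/H^2\le\sigma\le1/10$ the full product $AB$ is required.

(iii) \textbf{The bound covers online and offline data collection.} An episode can be simulated with $H$ queries. The lower bound therefore applies to online learners, and to offline data from any behavior policy chosen without knowledge of $P^0$. It does not contradict guarantees that assume coverage of an equilibrium, since such data already carry information about where the equilibrium is.

The results extend to many players. Order the players so that $A_1\ge\dots\ge A_m\ge2$, and put
\[
\Lambda=2+\sum\nolimits_{i\ge3}\lceil\log_2A_i\rceil .
\]
Thus $\Lambda=2$ for two players, and $m\le\Lambda\le2\log_2\prod_iA_i$ in general.

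\begin{theorem}[Lower bound for general-sum Markov games]\label{thm:multi}
There is a universal constant $C_2$ such that the following holds. Let $m\ge2$, $S\ge4$, $H\ge2$, $A_2\ge\Lambda^{C_2}$, $0\le\sigma\le1/10$ and $0<\varepsilon\le H\Lambda^{-C_2}$. Then
\[
T_m^\star\ \ge\ \Lambda^{-C_2}\,\frac{SH^3D\prod_iA_i}{\varepsilon^2}.
\]
\end{theorem}

Both lower bounds follow from a result on one-shot games, which we state for a general noise model.

\begin{definition}
A \emph{one-bit family} is a family of games indexed by a table $X$ of bits, with payoffs $U_1,\dots,U_m$ in $[0,1]$. The payoffs $U_2,\dots,U_m$ do not depend on $X$. For each joint action $\ba$ there is a known entry $e(\ba)$ such that $U_1(\ba)$ is a known function of $X_{e(\ba)}$.

A \emph{$\gamma$-oracle} answers the query $\ba$ with an independent draw from a known law $\mathcal O_{\ba,x}$, where $x=X_{e(\ba)}$. Both KL divergences between $\mathcal O_{\ba,0}$ and $\mathcal O_{\ba,1}$ must be at most $\gamma^2$. The value $\gamma=\infty$ allows exact payoff queries.
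\end{definition}

\begin{theorem}[Lower bound for one-shot games]\label{thm:oneshot}
There is a universal constant $C_0$ such that the following holds with $\varepsilon_0=\Lambda^{-C_0}$. If $A_2\ge\Lambda^{C_0}$, there are a one-bit family and a distribution of $X$ with this property. For every $\gamma\in(0,\infty]$ and every $\gamma$-oracle, any randomized adaptive algorithm making at most
\[
\varepsilon_0\max\{1,\gamma^{-2}\}\textstyle\prod_iA_i
\]
queries returns an $\varepsilon_0$-NE with probability at most $0.6$.
\end{theorem}

For $m=2$ the accuracy $\varepsilon_0$ is a universal constant. Taking $\gamma=\infty$ gives the $\Omega(AB)$ query bound. Taking Bernoulli payoffs with means $\frac14+(\varepsilon/\varepsilon_0)U_i$, for $\varepsilon\le\varepsilon_0/2$, gives the $\Omega(AB/\varepsilon^2)$ sample bound.

\section{Conclusion}
We determined the minimax sample complexity of robust Nash equilibria in tabular Markov games. It is proportional to the joint action space, even for two players with opposed rewards, unless the uncertainty is small enough to ignore. Together with \cite{wang}, this separates robust NE from robust CCE already in RTZMGs. Our lower bounds concern Markov policies and a common radius $\sigma\le1/10$. They do not cover very unequal radii, radii close to one, or many-player games in which at most one player has more than a few actions.

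\appendix

\section{Preliminaries}
\subsection{Well-supported equilibria}
A mixed profile is \emph{$\eta$-well-supported} if every action played with positive probability is within $\eta$ of a best response. The following conversion is standard \cite{dgp}.

\begin{lemma}\label{lem:ws}
If all payoffs lie in $[-\bar U,\bar U]$, every $\epsilon$-NE is within TV distance $m\sqrt\epsilon$ of a $(1+4m\bar U)\sqrt\epsilon$-well-supported profile.
\end{lemma}
\begin{proof}
Each player puts mass at most $\sqrt\epsilon$ on actions that are more than $\sqrt\epsilon$ suboptimal. Move this mass to a best response. The expected payoff of any action changes by at most $2m\bar U\sqrt\epsilon$.
\end{proof}

We use the lemma as follows. Suppose that $\bar U$ and $1/\eta$ are at most $\Lambda^{O(1)}$. Suppose also that a known function of the joint action equals $z^\star$ almost surely in every $\eta$-well-supported profile. Rescale the payoffs to $[0,1]$. For large $C_0$, that function equals $z^\star$ with probability above $1/2$ in every $\Lambda^{-C_0}$-NE. So any such NE reveals the sink without further queries.

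\subsection{Comparing runs on two tables}
We call a query $\ba$ a query \emph{to the entry} $e(\ba)$. Let $\PP_X$ be the law of an algorithm's transcript, including its random seed, on the table $X$. For a parameter $\beta\in(0,1)$, put
\[
\tau=\max\{1,\lceil\beta^2/\gamma^2\rceil\}\ \ge\ \beta^2\max\{1,\gamma^{-2}\}.
\]
Suppose that $X$ and $X'$ differ in at most $n$ entries, and that the algorithm queries each of these at most $\tau-1$ times. By the chain rule, the KL divergence between the transcripts is at most $n\beta^2$. It is zero if $\tau=1$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\TV(\PP_X,\PP_{X'})\le\beta\sqrt{n/2}.
\end{equation}
We will also halt algorithms just before certain queries. If $\widetilde\PP$ denotes the law of the halted transcript, then splitting any event according to whether a halt occurs gives
\begin{equation}\label{eq:halt}
\TV(\PP_X,\PP_{X'})\le\TV(\widetilde\PP_X,\widetilde\PP_{X'})+\widetilde\PP_X(\text{halt}).
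\end{equation}

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
Call a node $z$ \emph{central} for a random move $(z',\xi')$ if $|d(z,z')+\xi'|\le6$ with probability above $0.82$. For two central nodes these events intersect, so the nodes are at most $12$ steps apart. Hence all central nodes lie in an interval of $13$ nodes. By Markov's inequality, $L(z)<8$ implies that $z$ is central, since $8/49<0.17$.

Comparison with $\bot$ gives $L<8$ on $\mathcal Z$. Number the nodes near $\mathcal Z$ consecutively, and let $j_1\le j_2$ be the first and last nodes of $\mathcal Z$. Then $j_2-j_1\le12$. Comparison with moves of the same sign gives
\begin{equation}\label{eq:local}
L(j)\le L(j')+\eta\qquad\text{for every $j\in\mathcal Z$ and every neighbor $j'$ of $j$.}
\end{equation}

\paragraph{Case 1: $\bot$ is in the support.}
Then $7-L\le\eta$ on $\mathcal Z$. Forward moves at $\mathcal Z$ score at most $-2+2\eta$, so none is in the support. If $j_2=o$, the support consists of $(o,-1)$ and $(o,0)$. This gives $L(o)\le1$, a contradiction.

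So $j_2$ has a predecessor. Every move $(z',\xi')$ in the support satisfies $d(j_2,z')+\xi'\le-1$ or $d(j_2,z')=\infty$. For the reset this holds because $o$ is the first node of its component. Replacing $j_2$ by $j_2-1$ therefore increases no loss, and decreases by at least $1$ every loss that is at most $36$. As $j_2$ is central, $L(j_2-1)<L(j_2)-0.82$. This contradicts \eqref{eq:local}.

\paragraph{Case 2: $\bot$ is not in the support.}
The random integer $g=z'+\xi'$ lies in $[j_1-1,j_2+1]$, and $L(j)=\E(j-g)^2$ for all nodes $j$ in this interval. If $j_1<j_2$, then \eqref{eq:local} gives
\[
2(\E g-j_1)-1\le\eta,\qquad 2(j_2-\E g)-1\le\eta .
\]
Adding these shows that $j_2\le j_1+1$. So $L\le4$ on $\mathcal Z$, and at each node of $\mathcal Z$ the forward move outscores the backward move by $5-L\ge1$. All moves in the support are thus forward, and $\E g\ge j_1+1$. If $j_1$ had a successor, then $L(j_1)-L(j_1+1)\ge1$, contradicting \eqref{eq:local}. Hence $j_1=j_2=z^\star$. \qed

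\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Part (a) is a total-variance argument in the manner of \cite{azar,shi}. Fix a player $i$ and drop its index from values and rewards.

\subsection{Step 1: Concentration}
By TV duality \cite{iyengar},
\[
\mathsf R_p(V)=\max_{\alpha\in[\min V,\max V]}\big\{p\min\{V,\alpha\}-\sigma(\alpha-\min V)\big\}.
\]
The objective is piecewise linear, so the maximum is attained at one of the $S$ values of $V$. Also,
\[
\min V\le\mathsf R_p(V)\le\min V+(1-\sigma)(\max V-\min V).
\]
By induction, $W_h=\widehat V_h-\min\widehat V_h$ lies in $[0,D]$, and $\min\widehat V_h\ge\min\widehat V_{h+1}$.

The vector $\widehat V_{h+1}$ is independent of the samples at step $h$, and clipping does not increase variance. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have, for all players and all $(h,s,\ba)$,
\[
\big|\mathsf R_{\widehat P^0_{h,s,\ba}}(\widehat V_{h+1})-\mathsf R_{P^0_{h,s,\ba}}(\widehat V_{h+1})\big|\le\err_h(s,\ba):=\sqrt{\frac{2\iota\Var_{P^0_{h,s,\ba}}(W_{h+1})}{N}}+\frac{\iota D}{N}.
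\]

\subsection{Step 2: Decomposing the error}
Fix an initial state $s_1$. Consider two choices of a policy $\pi$ and a kernel $P\in\mathcal U^\sigma(P^0)$.
\begin{itemize}
\item[(I)] Player $i$ uses an arbitrary deviation against $\widehat\pi_{-i}$, and each row of $P_h$ minimizes the expectation of $\widehat V_{h+1}$. The equilibrium property gives $\widehat V_h(s)\ge\E_{\ba\sim\pi_h(s)}[r_h+P_h\widehat V_{h+1}-\err_h]$.
\item[(II)] $\pi=\widehat\pi$, and each row of $P_h$ minimizes the expectation of $V^{\widehat\pi}_{h+1}$. Then $\widehat V_h(s)\le\E_{\ba\sim\pi_h(s)}[r_h+P_h\widehat V_{h+1}+\err_h]$.
\end{itemize}
In each case let $E=\E\sum_h\err_h(s_h,\ba_h)$ along the trajectory of $(\pi,P)$. Unrolling gives $V_1^\pi(s_1)\le V_1^{\pi,P}(s_1)\le\widehat V_1(s_1)+E$ in case (I), and $\widehat V_1(s_1)\le V_1^{\widehat\pi}(s_1)+E$ in case (II). It suffices to show that $E\le\varepsilon/2$ in both cases.

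Put $I_h=W_h(s_h)-\E[W_{h+1}(s_{h+1})\mid s_h]$. In case (II), $I_h\le1+\E[\err_h\mid s_h]$. In case (I),
\[
I_h\ge-\E[\err_h\mid s_h]-(\min\widehat V_h-\min\widehat V_{h+1}),\qquad\textstyle\sum_h\E I_h=W_1(s_1).
\]
Since $\widehat V_1\le H$, both cases give $\sum_h\E(I_h)_+\le H+E$. By Jensen's inequality and $W_{H+1}=0$,
\[
\sum_h\E\Var_{P_{h,s_h,\ba_h}}(W_{h+1})\le\sum_h\E\big[W_h(s_h)^2-(W_h(s_h)-I_h)^2\big]\le2D(H+E).
\]
Replacing $P$ by $P^0$ increases each variance by at most $\sigma D^2\le D$.

\subsection{Step 3: Summing up}
Let $x=\iota HD/N\le\varepsilon^2/(200H)$. The Cauchy--Schwarz inequality gives
\[
E\le\sqrt{x(6H+4E)}+x\le\sqrt{6xH}+E/2+3x .
\]
Hence $E\le2\sqrt{6xH}+6x\le\varepsilon/2$, which proves (a).

For (b), every $P\in\mathcal U^\sigma(P^0)$ satisfies $|V_1^{\pi,P}-V_1^{\pi,P^0}|\le\sigma\sum_h(H-h)\le\sigma H^2/2$. So an $\varepsilon/2$-NE of the nominal zero-sum game is an $\varepsilon$-robust NE. The main theorem of \cite{lcwc} states that, for every accuracy $\varepsilon\in(0,H]$, such a Markov NE can be found with high probability from $\widetilde O(S(A+B)H^4/\varepsilon^2)$ generative-model samples. \qed

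\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Steps 1 and 2 prove Theorem~\ref{thm:oneshot} for $m=2$. Steps 3 and 4 deduce Theorems~\ref{thm:lower} and~\ref{thm:multi} from Theorem~\ref{thm:oneshot}.

\subsection{Step 1: Constructing a family of hard bimatrix games}
A \emph{rod} $v$ is a known directed path with nodes $(v,1),\dots,(v,100)$. One rod is the root rod, and $o$ is its first node. The table $X$ has entries $(v,u,\kappa)$, where the \emph{tail} $v$ and the \emph{head} $u$ are rods and $\kappa\in[k]$ is a \emph{key}. An entry equal to $1$ is a \emph{link}, and it adds the edge $(v,100)\to(u,1)$.

The table is \emph{complete} if every non-root rod is the head of exactly one link, the root rod is the head of none, and all tails are distinct. A complete table defines a track. Its sink is the last node of the only rod that is not a tail.

Let $\loss_\kappa$ be the loss computed using only the links with key $\kappa$. At most one link lies within $21$ steps of any node. This gives two properties.
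\begin{itemize}
\item[(P1)] We have $\loss_\kappa\ge\loss$. For each $z$, some key satisfies $\loss_\kappa(z;\cdot)=\loss(z;\cdot)$.
\item[(P2)] For $z=(v,t)$ and $z'$ in rod $v'$, the value $\loss_\kappa(z;z',\xi')$ depends on one entry only. This entry is $(v,v',\kappa)$ if $t>50$, and $(v',v,\kappa)$ otherwise.
\end{itemize}

Take $M=\lfloor(A_2-1)/200\rfloor$ rods and $k=\lfloor A_1/A_2\rfloor$. Player 1 chooses a move $(z,\xi)$ and a key $\kappa$. Player 2 chooses a move $(z',\xi')$. Surplus actions duplicate existing ones. Before rescaling, the payoffs are
\[
U_1=\psi_\xi\big(\loss_\kappa(z;z',\xi')\big),\qquad U_2=\one\{(z,\xi)=(z',\xi')\}.
\]
By (P2), this is a one-bit family.

Consider a $0.01$-well-supported profile, and let $\nu$ be the strategy of player 2. Every non-reset move of player 1 has $L(z)<8$, so its node is central. Thus player 1 uses at most $27$ moves. Player 2 can then earn at least $1/27>0.01$, so it uses only moves that player 1 uses. Moreover, $\nu$ is not the point mass at $\bot$, because $(o,+1)$ would then score $12$ and player 1 would not use $\bot$. By (P1), Lemma~\ref{lem:core} applies, and player 2 plays $(z^\star,+1)$.

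By Lemma~\ref{lem:ws}, it remains to show that the sink is hard to find.

\subsection{Step 2: Bounding the probability of finding the sink}
We state the main estimate in a form that also serves for many players. Partition the rods into \emph{cells} of size $M$. An \emph{allocation} $\phi$ assigns cells to some of the rods, with at most $M$ rods assigned to each cell. We write $X\sim\phi$ for the following random table. Each assigned rod $u$ is the head of one link, whose tail lies in $\phi(u)$. The tails are uniform subject to being distinct, and the keys are independent and uniform.

The next lemma is a noisy form of the relational adversary method \cite{aaronson}. Erasing an edge to create a second solution is also used in \cite{gr}.

\begin{lemma}\label{lem:erase}
Let $\phi(u)=c$ and $X\sim\phi$. Let $X^-$ be $X$ with the link into $u$ erased. Suppose that an algorithm never makes more than $\beta^2\tau Mk$ queries with head $u$, nor more than $\beta^2\tau M^2k$ queries with tail in $c$. Then $\E\,\TV(\PP_X,\PP_{X^-})\le9\beta$.
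\end{lemma}
\begin{proof}
Let $e$ be the link into $u$, and let $v$ be its tail. Draw $v'$ uniformly from $c$. If $v'\ne v$ and $v'$ is the tail of a link, call that link $f$. Form $X'$ by replacing $e$ with a link $e'$ from $v'$ to $u$. If $f$ exists, also replace it with a link $f'$ from $v$ to the head of $f$. Give the new links fresh uniform keys. The pair $(X,X')$ is exchangeable, and exchanging the tables swaps primed and unprimed symbols.

Given $(X,X')$, halt the algorithm just before any query that
\begin{itemize}
\item[(a)] is the $\tau$-th query to $e'$;
\item[(b)] raises the number of queries with tail $v'$ above $\beta\tau Mk$; or
\item[(c)] is the $\tau$-th query to $f'$ and is among the first $\lfloor\beta\tau Mk\rfloor$ queries with tail $v$.
\end{itemize}
Also halt under the three mirror rules, in which primed and unprimed symbols are swapped. The halted algorithm queries each of $e,e',f,f'$ at most $\tau-1$ times. By \eqref{eq:pinsker}, its transcripts on $X$ and $X'$ are within TV distance $\sqrt2\beta$.

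Condition on $X$ and on the unhalted run on $X$. This run is independent of $v'$ and of the fresh keys. We bound the three rules in turn.
\begin{itemize}
\item The entry $e'$ is uniform over $Mk$ entries with head $u$. At most $\beta^2Mk$ of them receive $\tau$ queries, so (a) has probability at most $\beta^2$.
\item At most $\beta M$ rods of $c$ are the tail of more than $\beta\tau Mk$ queries, so (b) has probability at most $\beta$.
\item At most $\beta Mk$ entries receive $\tau$ of the first $\lfloor\beta\tau Mk\rfloor$ queries with tail $v$. Each equals $f'$ with probability at most $1/(Mk)$, so (c) has probability at most $\beta$.
\end{itemize}
Thus (a)--(c) halt the run on $X$ with probability at most $3\beta$. By exchangeability, the mirror rules halt the run on $X'$ with probability at most $3\beta$. They therefore halt the run on $X$ with probability at most $(3+\sqrt2)\beta$.

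Finally, $X$ and $X^-$ differ only at $e$. By \eqref{eq:pinsker} and \eqref{eq:halt},
\[
\E\,\TV(\PP_X,\PP_{X^-})\le\beta/\sqrt2+(6+\sqrt2)\beta\le9\beta.\qedhere
\]
\end{proof}

For two players, use a single cell and assign every non-root rod to it. Then $X\sim\phi$ is complete. Let $\beta=0.01$, and consider an algorithm that makes at most $\beta^3\tau M(M-1)k$ queries and then guesses the sink.

Choose a non-root rod $u$ uniformly and independently. Halt the algorithm before it exceeds $\beta^2\tau Mk$ queries with head $u$. On $X$, this happens with probability at most $\beta$. The halted algorithm satisfies the hypothesis of Lemma~\ref{lem:erase}. Given $(u,X^-)$, exactly two rods are not tails, and each is equally likely to contain the sink of $X$. So a run on $X^-$ guesses that sink with probability at most $1/2$.

The original algorithm therefore succeeds with probability at most $1/2+9\beta+\beta=0.6$. Since $M(M-1)k=\Omega(A_1A_2)$, Theorem~\ref{thm:oneshot} holds for $m=2$.

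\subsection{Step 3: Constructing a family of hard Markov games}
We treat RTZMGs and general-sum games together. In an RTZMG we may assume that $A\ge B$, by exchanging the players and replacing $r$ with $1-r$. The max-player is then player 1. Put
\[
\lambda=\max\{6\sigma,1/H\},\qquad y_h=\frac12\sum_{t=0}^{H-h}(1-\lambda)^t,\qquad\theta=\frac{300\,m\,\varepsilon}{\varepsilon_0^2H}.
\]
Let $\Delta_h=\theta/y_{h+1}$ for $h\le H/2$, and $\Delta_h=0$ otherwise. For $h\le H/2$ we have $y_{h+1}\ge(1-e^{-1/2})/(2\lambda)\ge1/(6\lambda)$, so $\Delta_h\le6\lambda\theta$.

For large $C_1$ and $C_2$, the hypotheses give $\theta\le1/36$. Those of Theorem~\ref{thm:lower} give $\theta\le\min\{1/36,\sigma H/6\}=\sigma/(6\lambda)$. Hence
\begin{equation}\label{eq:Delta}
\Delta_h\le\lambda/6\ \text{ in both cases},\qquad\Delta_h\le\sigma\ \text{ for RTZMGs}.
\end{equation}

\paragraph{States and rewards.}
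There are $S'=S-3$ \emph{playing states} and three further states $\sB,\sG,\sT$. The rewards are $0$ at $\sB$, $1/4$ at playing states, $1/2$ at $\sG$, and $1$ at $\sT$. For each playing state $s$ and each $h\le H/2$, draw an independent game $(U_1^{h,s},U_2,\dots,U_m)$ from Theorem~\ref{thm:oneshot}. Set $F_{h,s}=\frac{\varepsilon_0}2U_1^{h,s}$.
\begin{itemize}
\item For RTZMGs, set $G=1-U_2$.
\item For general-sum games, set $G=0$. All players receive the rewards above. Each player $i\ge2$ also receives $\theta U_i(\ba)$ at playing states when $h\le H/2$.
\end{itemize}
In both cases the rewards do not depend on the hidden tables.

\paragraph{Nominal kernel.}
Let $\varrho$ be uniform on the playing states, let $\one_x$ be the point mass at $x$, and put $\omega=(\varrho+\one_\sB+\one_\sG)/3$. From $x\in\{\sB,\sG,\sT\}$, the next state has law $(1-\lambda)\one_x+\lambda\omega$. From a playing state it has law
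\[
P^0_{h,s,\ba}=(1-\lambda)\varrho+\lambda\omega+\Delta_h\big[F_{h,s}(\ba)(\one_\sG-\one_\sB)+G(\ba)(\one_\sT-\one_\sG)\big].
\]
By \eqref{eq:Delta}, every row gives mass at least $\lambda/6\ge\sigma$ to each of $\sB$ and $\sG$.

\paragraph{Robust value functions.}
Let $V$ be the robust value of any player under any policy, where for the min-player we mean $V^{\mu,\nu,-}$. We claim that for all playing states $s$,
\begin{equation}\label{eq:order}
V_h(\sB)\le V_h(s)\le V_h(\sG)\le V_h(\sT),\qquad V_h(\sG)-V_h(\sB)=y_h,
\end{equation}
and that $V_h(\sT)-V_h(\sG)=y_h$ for the min-player. The claim is trivial at step $H+1$. Assume it at step $h+1$. The ordering identifies worst-case rows at step $h$.
\begin{itemize}
\item For the min-player, move mass $\sigma$ from $\sB$ to $\sT$.
\item For a maximizing player, move mass $\sigma$ to $\sB$, taking it first from $\sT$ and then from $\sG$. In the row of $\sT$ it all comes from $\sT$, as $1-\lambda\ge\sigma$. In every other row, \eqref{eq:Delta} shows that the effect is to delete the term with $G$ and to add $\sigma(\one_\sB-\one_\sG)$.
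\end{itemize}
Subtracting rows gives $V_h(\sG)-V_h(\sB)=\frac12+(1-\lambda)y_{h+1}=y_h$. The same computation gives $V_h(\sT)-V_h(\sG)=y_h$ for the min-player. For a maximizing player,
\[
V_h(\sT)-V_h(\sG)=\tfrac12+(1-\lambda-\sigma)\big(V_{h+1}(\sT)-V_{h+1}(\sG)\big)\ge0 .
\]
At a playing state, the robust Q-function satisfies
\begin{equation}\label{eq:Q}
Q_h(s,\ba)-V_h(\sB)=\tfrac14+(1-\lambda)\big(\varrho V_{h+1}-V_{h+1}(\sB)\big)+\theta\,\widetilde U(\ba)\one\{h\le H/2\}.
\end{equation}
Here $\widetilde U$ equals $F_{h,s}$ for player 1, $F_{h,s}+1-U_2$ for the min-player, and $F_{h,s}+U_i$ for a general-sum player $i\ge2$. Since $0\le\theta\widetilde U\le1/4$, the right side of \eqref{eq:Q} lies in $[0,y_h]$. This completes the induction.

\subsection{Step 4: Establishing the minimax lower bound}
\paragraph{From the gap to the one-shot games.}
By Step 3, each player has one kernel that is worst-case for all policies. Start from $\varrho$ and follow any of these kernels. Whatever actions are taken, each playing state has probability $p_h/S'$ at step $h$, where $p_1=1$ and $p_{h+1}=(1-\lambda)p_h+\lambda/3$. In particular, $p_h\ge1/3$.

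Call an embedded game $(h,s)$ \emph{solved} if the output $\widehat\pi_h(s)$ is an $\varepsilon_0$-NE of it. If it is not solved, some player can gain more than $\varepsilon_0$ in that game. With respect to $\widetilde U$, this player gains more than $\varepsilon_0^2/2$ if it is player 1. Any other player gains more than $\varepsilon_0/2$, because $0\le F_{h,s}\le\varepsilon_0/2$.

Let each player, separately, deviate to a best response with respect to $\widetilde U$ at every $(h,s)$. By \eqref{eq:Q} and the performance difference identity under that player's kernel, its gain from $\varrho$ is the sum of these one-shot gains, weighted by $\theta p_h/S'$. Summing over the players gives
\begin{equation}\label{eq:sumgap}
m\,\mathrm{Gap}(\widehat\pi)\ge\frac{\theta\varepsilon_0^2}{6S'}\cdot\#\{\text{unsolved games}\}.
\end{equation}

\paragraph{Information in one sample.}
The row $P^0_{h,s,\ba}$ depends on one hidden bit. Changing that bit moves mass at most $\Delta_h$ between $\sB$ and $\sG$. Bounding KL by $\chi^2$, the generative model at $(h,s)$ is a $\gamma$-oracle with
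\[
12\Delta_h^2/\lambda\le\gamma^2:=432\lambda\theta^2 .
\]

\paragraph{Putting all together.}
Let $n=S'\lfloor H/2\rfloor\ge S'H/3$ and $T_0=\varepsilon_0\gamma^{-2}\prod_iA_i$. Suppose that a learner makes at most $nT_0/40$ queries, of which $T_{h,s}$ are at $(h,s)$.

An algorithm for one game can place it at $(h,s)$, simulate all the other games itself, and give up before exceeding $T_0$ oracle queries. By Theorem~\ref{thm:oneshot},
\[
\PP\big((h,s)\text{ is solved}\big)\le0.6+\E T_{h,s}/T_0 .
\]
So the expected fraction of solved games is at most $5/8$. By Markov's inequality, more than $n/16$ games are unsolved with probability at least $1/3$. In that event \eqref{eq:sumgap} gives
\[
\mathrm{Gap}(\widehat\pi)\ge\frac{\theta\varepsilon_0^2H}{288\,m}>\varepsilon .
\]
The learner thus fails with probability at least $1/3$ on some instance. Since $\lambda\le6/D$,
\[
\frac{nT_0}{40}=\Omega\Big(\frac{\varepsilon_0^5}{m^2}\cdot\frac{SH^3D\prod_iA_i}{\varepsilon^2}\Big).
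\]
This proves Theorem~\ref{thm:lower}. As $m\le\Lambda$, it also reduces Theorem~\ref{thm:multi} to Theorem~\ref{thm:oneshot}. \qed

\section{Multiplayer General-sum Markov Games}
It remains to prove Theorem~\ref{thm:oneshot} for $m\ge3$. Players $3,\dots,m$ will jointly hold most of the name of the current node. The idea of splitting a name among players also appears in \cite{gr}.

\subsection{The hard instances}
Let $\ell=\Lambda-2$. Write the actions $0,\dots,A_i-1$ of each player $i\ge3$ with $\lceil\log_2A_i\rceil$ bits. A joint action of these players is then a string $w$ in a set $\mathcal W\subseteq\{0,1\}^\ell$, which we call a \emph{page}. Index the bits by $\mathbb Z_\ell$.

The set of cells is $\mathcal C=\mathcal W\times\mathbb Z_\ell$. Define two permutations of $\mathcal C$. The map $g_1$ sends $(w,j)$ to $(w,j+1)$. The map $g_2$ flips bit $j$ of $w$ if the result lies in $\mathcal W$, and otherwise fixes $(w,j)$.

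Let $M$ be the largest even integer with $2\ell(400\ell M+1)\le A_2$, and let $k=\lfloor A_1/A_2\rfloor$. The cell $(w,j)$ contains the rods $(w,j,a)$ for $a\in[M]$. Half of them have type 1 and half have type 2. We call $j$ the \emph{index} of these rods. The root rod lies in the cell $(0,0)$.

A rod of type $q$ in cell $c$ has two \emph{ports}, a home port at $c$ and another at $g_q(c)$. They are distinct even if $g_q(c)=c$. Each cell has $2M$ ports. An \emph{orientation} chooses one port of every non-root rod, with at most $M$ chosen ports per cell. Choosing all home ports is an example. Exactly one cell, the \emph{hole}, has only $M-1$ chosen ports.

An orientation $\phi$ defines an allocation, which assigns each rod to the cell of its chosen port. Draw $\phi$ uniformly and then draw $X\sim\phi$. The table is complete, and its sink lies in the hole. It also has the following property.
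\begin{itemize}
\item[(P3)] If two linked rods have different pages, then they have the same index $j$, and their pages differ only in bit $j$.
\end{itemize}

The \emph{label} of the node $((w,j,a),t)$ is $\zeta=(j,w_j,a,t)$, and we write $j(\zeta)=j$. For a string $w$, let $\zeta[w]$ be the node with label $\zeta$ whose page agrees with $w$ outside bit $j(\zeta)$. If there is no such node, any loss involving it is $400$.

Player 1 chooses a signed label $(\zeta,\xi)$ or $\bot$, a key $\kappa$, and an index $n_1\in\mathbb Z_\ell$. Player 2 chooses a signed label $(\zeta',\xi')$ or $\bot$, an index $n_2\in\mathbb Z_\ell$, and a bit $y$. These choices fit into the two action spaces, and surplus actions are again duplicates. The other players choose $w$. The \emph{decoded move} of player 2 is $(\zeta'[w],\xi')$, or $(o,0)$ if it plays $\bot$. Before rescaling, the payoffs are
\begin{align*}
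U_1&=\psi_\xi\Big(\loss_\kappa(\zeta[w];\text{decoded move})+1000\ell\,\one\{n_2\ne j(\zeta),\ y\ne w_{n_2}\}\Big)+\one\{n_1=n_2\},\\
U_2&=\one\{\text{same signed label, or both }\bot\}+\one\{y=w_{n_2}\}-2\ell\,\one\{n_1=n_2\},
\end{align*}
where the first term of $U_1$ is $0$ if player 1 plays $\bot$. Player $i\ge3$ receives the sum, over its own bits $j$, of
\begin{equation}\label{eq:bit}
\one\{\text{2 plays a label }(j,w_j,\cdot,\cdot)\}+\one\{\text{2 plays }\bot,\ w_j=0\}+0.4\ell\,\one\{n_2=j,\ y=w_j\}.
\end{equation}
The pair $(n_2,y)$ acts as a memory of the page. By (P2), these games form a one-bit family.

\subsection{Analysis of the equilibria}
\begin{lemma}\label{lem:multi}
Let $\eta=0.01/\ell$. In every $\eta$-well-supported profile, the decoded move equals $(z^\star,+1)$ almost surely.
\end{lemma}
\begin{proof}
The payoffs of players 1 and 2 are sums of a label part and an index part, so each part of a played action is $\eta$-optimal by itself.

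\emph{The index $n_2$ is nearly uniform.} This is the usual matching-pennies argument \cite{dgp}. Let $q_j=\PP(n_2=j)$. Player 1 uses only indices $j$ with $q_j\ge\max q-\eta>0$. Suppose that it leaves some index unused. Player 2 then gets at least $0$ from the last two terms of $U_2$ at that index, and at most $-1$ at player 1's most likely index $j$. So $q_j=0$, a contradiction. Hence $\ell q_j\in[0.99,1.01]$ for all $j$. Note also that if $w_j$ takes some value with probability at least $0.99$, then $y$ takes that value whenever $n_2=j$.

\emph{The labels are clustered.} Let $\mathcal L$ be the set of labels used by player 1. Let $\bar w$ consist of the most likely value of each bit of $w$. For $\zeta\in\mathcal L$, played with its key, comparison with $\bot$ shows that the argument of $\psi_\xi$ has expectation below $8$. Since $w$ is independent of $(n_2,y)$,
\begin{equation}\label{eq:pure}
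\sum_{j\ne j(\zeta)}\PP(w_j\ne\bar w_j)<8/990<0.01 .
\end{equation}
The node $z_\zeta=\zeta[\bar w]$ exists, since otherwise the expected loss would exceed $396$. It is central for the decoded move, because $8/49+0.01<0.18$. Distinct labels give distinct nodes, so $|\mathcal L|\le13$. As in the two-player game, player 2 uses a signed label or $\bot$ only if player 1 does.

Suppose that player 2 always resets. Then \eqref{eq:bit} favors $w_j=0$ by at least $1-0.404$, so $w=0$ and $y=0$. The label of $o$ with sign $+1$ then earns $12$, and player 1 does not use $\bot$. This is a contradiction. So the probability $\alpha$ that player 2 resets is below $1$, and $\mathcal L\ne\emptyset$.

\emph{The page is determined.} The nodes $z_\zeta$ and their neighbors lie in one rod or in two linked rods. Let $\mathcal W^*$ be the set of pages of these rods. Call bit $j$ \emph{settled} if it has a common value $w_j^*$ on $\mathcal W^*$. By (P3), at most one bit is unsettled, and in that case it is the index of both rods.

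If $\alpha\ge0.18$, centrality puts each $z_\zeta$ within $6$ steps of $o$, so $0\in\mathcal W^*$. Now fix a settled bit $j$. The second term of \eqref{eq:bit} favors $w_j^*$ by $\alpha$ if $\alpha\ge0.18$, and by at least $-\alpha>-0.18$ otherwise. The first term never favors the other value. There are two cases.
\begin{itemize}
\item If every label in $\mathcal L$ has index $j$, the first term favors $w_j^*$ by $1-\alpha$. The total advantage of $w_j^*$ is at least $1-0.36-0.404>0.2$.
\item Otherwise \eqref{eq:pure} gives $\PP(w_j=w_j^*)>0.99$, so the third term favors $w_j^*$ by at least $0.396$. The total advantage is at least $0.396-0.18>0.2$.
\end{itemize}
Setting a player's settled bits to their values $w_j^*$ always gives a legal action, because $\mathcal W^*\subseteq\mathcal W$ contains both values of any unsettled bit. Hence $w\in\mathcal W^*$ almost surely.

\emph{Conclusion.} We now have $y=w_{n_2}$ whenever $n_2$ is settled. Let $z$ be any node of these rods, with label $\zeta$. Almost surely $\zeta[w]=z$, and the term with coefficient $1000\ell$ vanishes. By (P1), the law of the decoded move satisfies the hypothesis of Lemma~\ref{lem:core}.
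\end{proof}

By Lemma~\ref{lem:ws}, it remains to show that the hole is hard to find.

\subsection{Moving the hole}
We use a chain on orientations modeled on the chain for near-perfect matchings \cite{js}. Pick one of the $2M$ ports at the hole uniformly. If its rod is not the root rod, make it the chosen port of that rod. If this changes the orientation, the hole moves to the cell of the previously chosen port, and the reverse step has the same probability. So the chain is reversible with respect to the uniform distribution.

Let $\phi_0,\dots,\phi_{2R}$ be a stationary trajectory with holes $c_0,\dots,c_{2R}$. Here $R=C_3\Lambda^4$ for a large integer constant $C_3$, and $\beta=10^{-3}/R$. For large $C_0$, the hypothesis on $A_2$ gives $M\ge4R(2R+3)/\beta$.

\begin{lemma}\label{lem:mix}
For $R\le t\le2R$, the law of $c_t$ given $\phi_0$ is within TV distance $\beta$ of uniform.
\end{lemma}
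\begin{proof}
\emph{A comparison walk.} Extend $\phi_0$ by choosing the home port of the root rod. View each rod as an arc from its unchosen port to its chosen port. If the hole is the root cell, all in- and out-degrees equal $M$. Otherwise the hole has out-degree $M+1$, the root cell has in-degree $M+1$, and all other cells are balanced. In that case there is a simple directed path from the hole to the root cell, and reversing it balances all degrees.

On this fixed balanced multigraph, let $\Pi$ be the walk that picks a uniform port at the current cell and follows its arc if the arc starts at that port. Otherwise it stays. Then $\Pi=(I+\Pi')/2$ with $\Pi'$ doubly stochastic. Up to time $2R$, at most $2(2R+3)$ ports at any cell act differently in the true chain. So the hole can be coupled with this walk, with failure probability at most $2R(2R+3)/M\le\beta/2$.

\emph{A Poincar\'e inequality.} For $f:\mathcal C\to\mathbb R$ of mean zero, put $\mathcal E(f)=\sum_c\sum_{q=1,2}(f(c)-f(g_qc))^2$. We claim that $\|f\|_2^2\le7\ell^3\mathcal E(f)$.

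First consider the graph of single-bit flips on one player's actions. The actions with leading bit $0$ form a hypercube. On a hypercube, the sum of squared deviations of a function from its mean is at most half the sum of its squared edge differences. Every other action is adjacent to a distinct vertex of this hypercube. By $(x+x')^2\le2x^2+2x'^2$, the same inequality holds on all the actions with the constant $2$ in place of $1/2$. The spectral gap of a Cartesian product is the smallest gap of a factor, so the constant $2$ also holds on $\mathcal W$.

Let $\bar f(w)$ be the average of $f(w,\cdot)$. Cauchy--Schwarz along each cycle of $g_1$ gives
\[
\textstyle\sum_{w,j}(f(w,j)-\bar f(w))^2\le\ell^2\sum_c(f(c)-f(g_1c))^2 .
\]
For an edge $\{w,w'\}$ of $\mathcal W$ that flips bit $j$, pass from $\bar f(w)$ to $\bar f(w')$ through $f(w,j)$ and $f(w',j)$. This shows that the squared edge differences of $\bar f$ sum to at most $3\ell^2\mathcal E(f)$. Therefore
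\[
\|f\|_2^2\le\ell\textstyle\sum_w\bar f(w)^2+\ell^2\mathcal E(f)\le7\ell^3\mathcal E(f).
\]

\emph{Mixing.} As in \cite{mihail}, the bound $\|f\Pi'\|_2\le\|f\|_2$ gives
\[
\|f\Pi\|_2^2\le\langle f,f\Pi\rangle=\|f\|_2^2-\mathcal E(f)/8\le\big(1-1/(56\ell^3)\big)\|f\|_2^2 .
\]
Since $|\mathcal C|\le4^\ell$, after $t\ge R$ steps the walk is within $2^\ell\exp(-R/(112\ell^3))$ of uniform. This is at most $\beta/2$ for large $C_3$.
\end{proof}

\subsection{Summing up the results}
Consider an algorithm that makes at most $\beta^3\tau|\mathcal C|M^2k$ queries and then guesses the hole. Give each cell a budget of $\beta^2\tau M^2k$ queries with tail in it. Give each rod a budget of $\beta^2\tau Mk$ queries with it as head. Any run exceeds the budgets of at most a $\beta$ fraction of the cells and a $\beta$ fraction of the rods.

Let $u_t$ be the rod, if any, whose port changes between $\phi_{t-1}$ and $\phi_t$. Given the trajectory, halt the algorithm before it exceeds the budget of any $c_t$ or $u_t$. Let $\PP_t$ be the law of the halted transcript when $X\sim\phi_t$.

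The rod $u_t$ is assigned to $c_t$ by $\phi_{t-1}$ and to $c_{t-1}$ by $\phi_t$. Erasing its link gives the same distribution of tables in both cases. Two applications of Lemma~\ref{lem:erase} give $\TV(\PP_{t-1},\PP_t)\le18\beta$. Hence
\begin{equation}\label{eq:hybrid}
\TV(\PP_0,\PP_{2R})\le36R\beta .
\end{equation}

Now average over the trajectory. Given $\phi_0$, the unhalted run on $X\sim\phi_0$ is independent of the rest of the trajectory. By Lemma~\ref{lem:mix}, the cell $c_t$ is within $\beta$ of uniform for $t\ge R$. For $t>R$, the rod picked at step $t$ is also within $\beta$ of uniform, because every rod has two ports. Each of these $2R+1$ budgets is thus exceeded with probability at most $2\beta$. Together they cause a halt under $\PP_0$ with probability at most $6R\beta$.

By reversibility, the budgets with $t\le R$ cause a halt under $\PP_{2R}$ with probability at most $6R\beta$. By \eqref{eq:hybrid}, the total probability of a halt under $\PP_0$ is at most $48R\beta$.

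Reversibility and Lemma~\ref{lem:mix} also show that a run on $X\sim\phi_{2R}$ guesses $c_0$ with probability at most $1/|\mathcal C|+\beta\le1/2+\beta$. Using \eqref{eq:hybrid} once more, the original algorithm finds the hole of $\phi_0$ with probability at most
\[
\tfrac12+\beta+36R\beta+48R\beta<0.6 .
\]
Finally,
\[
\beta^3\tau|\mathcal C|M^2k\ge\Lambda^{-O(1)}\max\{1,\gamma^{-2}\}\textstyle\prod_iA_i .
\]
This proves Theorem~\ref{thm:oneshot} for $m\ge3$, and with it Theorem~\ref{thm:multi}. \qed

\end{document}
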